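# A Conditional Threshold on Return Fees for Logarithmic Approximation of the Travelling Car Renter Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Travelling Car Renter Problem, a traveller visits $n$ cities using rented cars, each with its own metric, and pays a return fee for every rental. Pedrosa, Quesquén and Schouery gave an $O(\log n)$-approximation for equal fees and asked about fees that depend on the pickup and return locations. We study how far their guarantee extends to symmetric fees in a range $[g,\Delta g]$.

When every round trip pays the base fee $g$, the limit is $\Delta=\Theta(\log n)$. We give a randomized $O(\log n+\Delta)$-approximation. Under the randomized Parameterized Inapproximability Hypothesis, we exclude an $O(\log n)$-approximation whenever $\Delta/\log n$ is an unbounded, nondecreasing, efficiently computable function. When round-trip fees may also vary, the limit drops to $\Delta=\Theta(1)$.

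If quadratic equations over $\mathbb F_2$ have no randomized subexponential algorithm, then the best factor in time $n^{\mathrm{polylog}\,\Delta}$ is $\Theta(\log n\log\Delta/\log\log\Delta)$. This holds for regularly growing $\Delta\le n$, provided that $\Delta\ge\log^{1+\Omega(1)}n$ in the first model.

**Keywords and phrases** Hardness of Approximation, Travelling Car Renter Problem, Return Fees, Label Cover

## 1 Introduction

A car left in another city usually costs more than a car brought back to the counter where it was rented. A traveller who combines several providers must therefore decide where to change cars, as well as which cars to take. The Travelling Car Renter Problem (CaRS) [6] models these decisions. Pedrosa, Quesquén and Schouery [18] showed that the best factor for its uniform version (UCaRS), in which all return fees are equal, is $\Theta(\log n)$ unless P = NP. They proposed location-dependent fees as a next step.

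We consider the following version. An instance has a set $V$ of $n$ cities and a set of cars. Each car $i$ has a metric $d_i$ and a symmetric fee function $f_i:V\times V\to[g,\Delta g]$, where $g>0$. As in [18], distinct cities may be at distance zero. A *rental* is a car $i$ together with a walk from a pickup city $u$ to a return city $v$. It costs the $d_i$-length of the walk plus $f_i(u,v)$.

A *chain* is a sequence of rentals, each starting where the previous one ends. A solution is a closed chain that visits every city at least once, and OPT is the minimum cost of a solution.

We call $\Delta$ the *spread*. If $f_i(u,u)=g$ for all $i$ and $u$, then only one-way rentals pay a surcharge, and we call the problem *Surcharged CaRS* (SCaRS). Both problems equal UCaRS when $\Delta=1$.

### 1.1 Our contribution and summary of techniques

Each of our lower bounds uses one of the following hypotheses. All three refer to randomized algorithms with bounded error.

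- **PIH** (Parameterized Inapproximability Hypothesis [12]). For some $\varepsilon>0$, satisfiable 2-CSP instances with $k$ constraints and size $N$ cannot be distinguished from instances of value at most $1-\varepsilon$ in time $F(k)N^{O(1)}$, for any computable $F$.
- **SH** (Satisfiability Hypothesis, see [9]). For every $\delta>0$, 3-SAT with $m$ clauses cannot be decided in time $2^{O(m^{1-\delta})}$.
- **QH.** Solvability of $m$ quadratic equations in $m$ variables over $\mathbb F_2$ cannot be decided in time $2^{o(m)}$.

We avoid the Exponential Time Hypothesis because subexponential algorithms for 3-SAT have been announced (see [9, Section 1.1]). QH holds if binary syndrome decoding needs time exponential in the code length, since a Hamming weight bound can be checked by a circuit of linear size.

► **Theorem 1.** *Let $\Lambda(n)$ be nondecreasing, unbounded and computable in time $n^{O(1)}$. Consider either SCaRS with spread $\Lambda(n)\log n$, or CaRS with spread $\Lambda(n)$.*

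*(a) Under PIH, there is no polynomial-time $O(\log n)$-approximation.*

*(b) Under SH, the same holds if $\Lambda(n)\ge\log^\delta n$ for some constant $\delta>0$.*

*(c) Assume QH, and suppose that $\Lambda(n)\le n$ and $\Lambda(2n)\le\Lambda(n)^2$ for large $n$. For every integer $a\ge1$ there is $\beta_a>0$ such that no algorithm running in time $n^{O(\log^a\Lambda)}$ has factor $\beta_a\log n\cdot\log\Lambda/\log\log\Lambda$ for all large $n$.*

The hard instances have size polynomial in $n$, and all their cars share one fee function. For SCaRS, this function is $g$ plus a tree metric. Two algorithms complement the theorem.

► **Theorem 2.** *SCaRS has a randomized polynomial-time $O(\log n+\Delta)$-approximation.*

► **Theorem 3.** *For $\Delta\ge4$, CaRS has an $O(\log n\cdot\log\Delta/\log\log\Delta)$-approximation whose running time is $(n\Delta)^{O(\log^2\Delta)}$ times a polynomial in the input size.*

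Thus, under PIH, the logarithmic guarantee extends to spread $O(\log n)$ for SCaRS, to spread $O(1)$ for CaRS, and no further. Theorem 3 matches Theorem 1(c), with $a\ge2$, up to a constant for CaRS. It does so for SCaRS when $\Lambda\ge\log^\delta n$.

The reduction multiplies a Set Cover gap by the gap of a tree gadget of height $H$. There are two obstacles. First, the spread is exponential in $H$, with the size of a constraint graph as its base. We therefore need very small graphs, and we analyze the gadget from a constant gap, without amplification.

Second, in SCaRS the traveller can pay one surcharge to stop at any city, and then make many cheap round trips from it. Theorem 2 exploits exactly this. To defeat it, we use Set Cover instances in which a few such stops do not help, and we sample the gadget so that the surcharge needs only one factor of $\log n$.

### 1.2 Related works

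Pedrosa and Quesquén [17] extended the logarithmic guarantee to other network design problems with a uniform fee. We know of no earlier lower bound above order $\log n$ for polylogarithmic spread. Running the algorithm of [18] with all fees set to $g$ gives factor $O(\Delta\log n)$.

Our gadget uses the recursive composition of Halperin and Krauthgamer [11], who proved $\log^{2-\varepsilon}n$ hardness for Group Steiner Tree, building on the integrality gap in [10]. Grandoni, Laekhanukit and Li [7] sharpened that bound under the Projection Games Conjecture. The edge costs in these constructions range over much more than a polylogarithmic factor, so they do not locate our thresholds. Polynomial-time $O(\log^2n)$ factors for Group Steiner Tree with polynomially many groups were obtained recently [9, 2].

We also adapt the Set Cover reduction of Lund and Yannakakis [13], the parallel proofs of proximity of Guruswami et al. [8], and the recursive greedy method of Chekuri and Pál [4].

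### 1.3 Paper organization

Section 2 proves Theorem 1 from three lemmas. Section 3 gives the algorithms, Section 4 proves the lemmas, and Section 5 lists what remains open. Logarithms are binary.

## 2 Inapproximability

A *Label Cover* instance $G$ is a bipartite graph with edge set $E$ and no isolated vertices. Each vertex $w$ has a nonempty label set $\Sigma_w$, and each edge $e=(u,v)$ has a map $\pi_e:\Sigma_u\to\Sigma_v$. A labelling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The largest fraction of edges satisfied by a labelling is $\mathrm{val}(G)$. We write $k=2|E|$ and denote the encoding size by $|G|\ge\max\{4,k\}$.

The first lemma is the central one. A *rooted subtree* is a subtree that contains the root.

► **Lemma 4.** *For every $\varepsilon\in(0,1]$ there is $C\ge1$ with the following property. Given $G$ and an integer $H\ge1$, one can build in randomized time $|G|^{O(H)}$ a rooted tree $\mathcal T$ with at most $|G|^{2H}$ nodes, positive node weights $p$, and sets of leaves $L_1,\dots,L_M$, where $M=H^6k^H\lceil\log|\mathcal T|\rceil$. Every path from the root has weight at most 2. Moreover:*

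*(i) If $\mathrm{val}(G)=1$, some rooted subtree $R^*$ of weight $H+1$, with at most $k^H$ leaves, meets every $L_j$.*

*(ii) If $\mathrm{val}(G)\le1-\varepsilon$, then, with probability at least $8/9$, every rooted subtree $R$ meets $L_j$ for at most $CM\,p(R)/H^2$ indices $j$.*

► **Lemma 5.** *There is a constant $c_2\ge1$ with the following property. Given $G$ and $N\ge|G|$, let $\ell=\lceil\log N\rceil$. In time $N^{O(1)}$, one can build an integer $\kappa\ge1$ and a family $\mathcal S$ of subsets of a set $U$, with $|U|,|\mathcal S|\le N^{c_2}$, such that:*

*(i) If $\mathrm{val}(G)=1$, then $\kappa$ sets cover $U$.*

*(ii) If $\mathrm{val}(G)<1$, then $\ell|B|+|\mathcal F|\ge\kappa\ell/8$ whenever $B\subseteq U$, $\mathcal F\subseteq\mathcal S$, and $\mathcal F$ together with all sets that meet $B$ covers $U$.*

► **Lemma 6.** *There are constants $\varepsilon>0$ and $c_1\ge1$ with the following property. Given $m$ quadratic equations in $m$ variables over $\mathbb F_2$ and an integer $b\ge2$, one can build $G$ with $k\le b^{c_1}$ and $|G|\le b^{c_1(1+m/b)}$, in time polynomial in $m$ and $b^{1+m/b}$. If the system is solvable, then $\mathrm{val}(G)=1$. Otherwise, $\mathrm{val}(G)\le1-\varepsilon$.*

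### 2.1 The reduction

► **Theorem 7.** *For every $\varepsilon\in(0,1]$ there are $c_0\ge10$ and $\beta>0$ with the following property. Given $G$ and integers $H\ge1$ and $n\ge|G|^{c_0H}$, one can build in randomized time $n^{O(1)}$ a number $T>0$, an SCaRS instance $I_1$ with spread at most $k^{10H}\log n$, and a CaRS instance $I_2$ with spread at most $k^{10H}$. Each instance has $n$ cities and satisfies:*

*(i) If $\mathrm{val}(G)=1$, then $\mathrm{OPT}\le T$.*

*(ii) If $\mathrm{val}(G)\le1-\varepsilon$, then $\mathrm{OPT}\ge\beta HT\log n$ with probability at least $8/9$.*

**Proof.** Let $c_0=\max\{36,4c_2\}$. Apply Lemma 4, and apply Lemma 5 with $N=\lfloor n^{1/(4c_2)}\rfloor$. Then $\ell=\Theta(\log n)$ and $\ell\le\log n$. Since $M\le|G|^{9H}$, each of $|U|$, $|\mathcal S|$, $|\mathcal T|$ and $M$ is at most $n^{1/4}$.

*Cities.* The cities are the nodes of a tree with root $\rho$, built as follows.

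- For each $S\in\mathcal S$, attach a copy $\mathcal T_S$ of $\mathcal T$ below $\rho$. The edge above a copy of node $x$ has length $p(x)$.
- For each $z\in U$ and $j\le M$, attach a *client* $(z,j)$ to $\rho$ by an edge of length $D=H^2\ell/M$.
- There are now at most $1+2\sqrt n<n$ cities. Attach *dummy* cities to $\rho$ by edges of length zero until there are $n$.

Let $\mathrm{dist}$ denote distance in this tree. Every non-client is within distance 2 of $\rho$.

*Cars.* Each car has a set of cities called its *zone*. Driving between distinct cities costs zero if both lie in the zone, and $\kappa H^2\ell$ otherwise. This is a metric. Both instances have a *transfer car*, whose zone consists of $\rho$ and all the copies $\mathcal T_S$. Both also have a *dummy car*, whose zone consists of $\rho$ and the dummies.

In $I_1$, there is a car $(S,j)$ for each $S\in\mathcal S$ and $j\le M$. Its zone consists of the copy of $L_j$ in $\mathcal T_S$ and the clients $(z,j)$ with $z\in S$. We set $g=1/M$, and every car has fee $g+\mathrm{dist}(u,v)$. The spread is at most $1+4M+2H^2\ell\le k^{10H}\log n$.

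In $I_2$, there is a car $(S,x)$ for each $S\in\mathcal S$ and each leaf $x$ of $\mathcal T$. Its zone consists of the copy $x_S$ of $x$ in $\mathcal T_S$ and the clients $(z,j)$ with $z\in S$ and $x\in L_j$. We set $g=k^{-H}$. The fee is $g+4$ if $u$ or $v$ is a client, and $g+\mathrm{dist}(u,v)$ otherwise. The spread is at most $1+4k^H\le k^{10H}$.

*Completeness.* Take $\kappa$ sets that cover $U$, and consider $R^*$ in each of their copies. In $I_1$, for each chosen $S$ and each $j$, tour the zone of car $(S,j)$ by a round trip from a leaf of $R^*\cap L_j$ in $\mathcal T_S$. In $I_2$, for each chosen $S$ and each leaf $x$ of $R^*$, tour the zone of car $(S,x)$ from $x_S$. In either case, at most $\kappa/g$ round trips of cost $g$ visit all clients.

Start and end at $\rho$, and move between the pickup cities in depth-first order with the transfer car. This takes at most $\kappa/g+1$ rentals, whose surcharges total at most $2\kappa(H+1)$. One of them also tours the zone of the transfer car at no extra cost. One further round trip visits the dummies. The total is at most $2\kappa(H+1)+2\kappa+2g\le7\kappa H=:T$.

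*Soundness.* Assume that the event in Lemma 4(ii) holds. We show that every solution costs at least $\kappa H^2\ell/(8C)$, which gives (ii).

Delete the rentals that visit only one city. We may assume that each remaining rental stays in its zone, as otherwise the bound already holds. The solution changes between the dummy car and another car, so $\rho$ is a pickup city.

In $I_1$, let $R$ be the union of the tree paths between the two ends of each rental. In $I_2$, do the same, with one exception: a rental of car $(S,x)$ that has a client as an end contributes the path from $\rho$ to $x_S$. That path has length at most 2, which is less than the fee.

In both cases, $R$ contains $\rho$ and its length is at most the cost of the solution. It is also connected. For $I_2$, this is because a maximal run of rentals without client ends either is the whole solution or starts at a leaf $x_S$ that was joined to $\rho$.

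Let $R_S=R\cap\mathcal T_S$, which is empty or a rooted subtree. Define
$$B_j=\{z:(z,j)\in R\},\qquad \mathcal F_j=\{S:R_S\text{ meets }L_j\}.$$
In $I_1$, a client $(z,j)$ is visited by some car $(S,j)$ with $z\in S$. The pickup city lies in both $R$ and the zone, so $S\in\mathcal F_j$ or $S$ meets $B_j$. In $I_2$, the client is visited by some car $(S,x)$ with $z\in S$ and $x\in L_j$. Here $x_S\in R$, so $S\in\mathcal F_j$.

Hence Lemma 5(ii) applies to every pair $(B_j,\mathcal F_j)$. Using Lemma 4(ii), the length of $R$ is
$$D\sum_j|B_j|+\sum_Sp(R_S)\ \ge\ \frac{H^2}{CM}\sum_j\bigl(\ell|B_j|+|\mathcal F_j|\bigr)\ \ge\ \frac{\kappa H^2\ell}{8C}.\qquad◀$$

### 2.2 Proof of Theorem 1

Suppose that $n\ge|G|^{c_0H}$ and $k^{10H}\le\Lambda(n)$. By Theorem 7 and Markov's inequality, an algorithm with expected factor below $\beta H\log n/10$ distinguishes the two cases for $G$ with bounded error. For (a) and (b), suppose that an $O(\log n)$-approximation exists, and fix a constant $H$ for which its factor is below this bound.

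**(a)** Convert the 2-CSP to Label Cover by placing its constraints on the left and its variables on the right. This at most halves the gap. Take the least $n\ge|G|^{c_0H}$ with $\Lambda(n)\ge k^{10H}$. Then $n\le F(k)|G|^{O(1)}$ for a computable $F$, contradicting PIH.

**(b)** A 3-CNF formula can be written as a quadratic system with $m$ variables and equations, where $m$ is linear in the number of clauses. Fix $\theta\in(0,1)$ with $10c_1H\theta<\delta/2$. Apply Lemma 6 with $b=\lceil m^\theta\rceil$, and let $\log n=\lceil m^{1-\theta/2}\rceil$. For large $m$,
$$|G|^{c_0H}\le2^{O(m^{1-\theta}\log m)}\le n,\qquad k^{10H}\le m^{\delta/2}\le\Lambda(n).$$
We therefore decide the formula in time $2^{O(m^{1-\theta/2})}$, contradicting SH.

**(c)** Given a system with $m$ variables and equations, let $n$ be the least power of two with $(\log\Lambda(n))^{a+1}\log n\ge m$. Put $\lambda=\log\Lambda(n)$, which tends to infinity with $m$. Minimality and the growth condition give $\lambda^{a+1}\log n\le2^{a+2}m$ for large $m$.

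Apply Lemma 6 with $b=\lceil\lambda^{a+2}\rceil$, and let $H=\lfloor\lambda/(2c_0c_1\log b)\rfloor=\Omega_a(\lambda/\log\lambda)$. Since $\lambda\le\log n$ and $\lambda m/b\le\log n$,
$$k^{10H}\le2^{\lambda/2}\le\Lambda(n),\qquad |G|^{c_0H}\le2^{\lambda(1+m/b)/2}\le n.$$
If $\beta_a$ is small enough, we decide the system in time $n^{O(\lambda^a)}=2^{O(m/\lambda)}=2^{o(m)}$, contradicting QH. ◀

## 3 Approximation algorithms

Both algorithms first cover the cities and then connect the pieces by the following lemma.

► **Lemma 8.** *Given $B\subseteq V$, one can find in polynomial time a closed chain of cost at most $2\,\mathrm{OPT}+4\Delta g|B|$ in which every city of $B$ is a pickup city.*

**Proof.** If $|B|=1$, use a stationary rental. Otherwise, note that the cheapest cost of a chain between two cities is the shortest-path metric for the symmetric weights $\min_i(d_i+f_i)$. Cut an optimal solution at one visit to each city of $B$. Each cut replaces a rental by two and adds at most $2\Delta g$. So a minimum spanning tree of $B$ in this metric costs at most $\mathrm{OPT}+2\Delta g|B|$. Traverse each of its edges twice. ◀

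### 3.1 An LP rounding algorithm

A *component* is a pair $(i,S)$ of a car and a set of cities. Its cost is $g$ plus the weight of a minimum spanning tree of $S$ under $d_i$.

Lowering all fees to $g$ does not increase the optimum. Hence Lemmas 6 and 7 of [18] give, in polynomial time, a vector $x$ with entries in $[0,1]$ and polynomial support such that
$$\sum_{(i,S):v\in S}x_{(i,S)}\ge1\quad\text{for all }v\in V,\qquad\sum_{(i,S)}x_{(i,S)}\,\mathrm{cost}(i,S)=O(\mathrm{OPT}).$$
Rounding $x$ covers each city many times. We use this redundancy to make $\Omega(\log n)$ components share one stop, much as in clustering for facility location [19].

> 1. For $t=\lceil16\ln(2n)\rceil$ rounds, add each component independently, with probability $x_{(i,S)}$, to a multiset $\mathcal C$. Restart if some city lies in fewer than $t/2$ members.
> 2. While some city $v$ lies in no assigned member, add $v$ to $B$ and assign to $v$ all members that contain it.
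> 3. Connect $B$ by Lemma 8. At each $v\in B$, tour each component assigned to $v$ by a round trip.

■ **Figure 1** The rounding algorithm for SCaRS.

**Proof of Theorem 2.** By Chernoff's bound, step 1 restarts with probability at most $ne^{-t/8}\le1/4$. So the final multiset has expected cost $O(t)\cdot\mathrm{OPT}$. By doubling spanning trees, the round trips cost at most $2\,\mathrm{cost}(\mathcal C)$.

When $v$ enters $B$, no member containing $v$ has been assigned. Thus $v$ receives at least $t/2$ new members, each of cost at least $g$. It follows that $g|B|\le2\,\mathrm{cost}(\mathcal C)/t$, which has expectation $O(\mathrm{OPT})$. By Lemma 8, the expected connection cost is $O(\Delta)\cdot\mathrm{OPT}$. ◀

### 3.2 A recursive greedy algorithm

Scale so that $g=1$, and round $\Delta$ up to an integer. The *price* of a rental is its cost rounded up, which is at most twice its cost. The next lemma follows Chekuri and Pál [4].

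► **Lemma 9.** *Given cities $u,v$, a set $Y\subseteq V$ and an integer $P\le4\Delta$, consider the chains from $u$ to $v$ of total price at most $P$. Within the time bound of Theorem 3, one can find such a chain, if any exists, that maximizes the number of visited cities of $Y$ up to a factor $\alpha=O(\log\Delta/\log\log\Delta)$.*

**Proof.** Let $s=\lceil\log(4\Delta)\rceil$. By induction on $h$, we obtain factor $h+3$ against chains of at most $s^h$ rentals. The empty chain is allowed when $u=v$.

For $h=0$, try each car $i$ and run the 3-approximation for orienteering with given endpoints [1], with length budget $P-f_i(u,v)$.

For $h>0$, try all sequences of cities $u=u_0,\dots,u_s=v$ and all divisions of $P$ into $s$ nonnegative integers. Solve the $s$ subproblems in order at depth $h-1$, each time removing the visited cities from $Y$. Keep the best concatenation.

Split a comparison chain into $s$ parts of at most $s^{h-1}$ rentals. Partition the cities of $Y$ that it visits into sets $O_1,\dots,O_s$ accordingly. For the correct guess, let $A\subseteq Y$ be the set visited by the algorithm. Call $j$ gains at least $|O_j\setminus A|/(h+2)$ new cities. Summing gives $(h+2)|A|\ge\sum_j|O_j|-|A|$, which completes the induction.

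Depth $h=\lceil\log_s(4\Delta)\rceil$ suffices, and there are $(n\Delta)^{O(sh)}$ calls. ◀

**Proof of Theorem 3.** We run one procedure for each of two cases and keep the best solution.

Suppose that $\mathrm{OPT}\le\Delta$. Guess a pickup city $o$ and the price $P\le2\,\mathrm{OPT}$ of an optimal solution. Apply Lemma 9 repeatedly, with $u=v=o$, to the unvisited cities. After $O(\alpha\log n)$ rounds, the chains together form a solution.

Now suppose that $\mathrm{OPT}>\Delta$. We claim that at most $4\,\mathrm{OPT}/\Delta$ chains of price at most $4\Delta$ cover $V$. In an optimal solution, cut each rental of driving length $L>\Delta$ greedily into walks of length at most $\Delta$, dropping the edge between consecutive walks. This gives at most $2L/\Delta$ walks, each a rental of price at most $2\Delta$.

The other rentals each have price at most $2\Delta$, and they form at most $\mathrm{OPT}/\Delta$ consecutive runs. Split each run greedily into chains of price at most $4\Delta$. All but the last chain of a run have price above $2\Delta$, so there are at most $\mathrm{OPT}/\Delta$ of these. The claim follows.

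Greedy covering with Lemma 9, over all pairs $u,v$, now gives $O(\alpha\log n\cdot\mathrm{OPT}/\Delta)$ chains that cover $V$. Traverse each forwards and backwards, and connect their starting cities by Lemma 8. The cost is $2\,\mathrm{OPT}$ plus $O(\Delta)$ per chain. ◀

## 4 Constructing the gadgets

### 4.1 One level of the tree

Let $p_w=\deg(w)/k$. Then $1/k\le p_w\le1/2$ and $\sum_wp_w=1$.

Consider the following experiment. Choose a uniform edge $e=(u,v)$ and a uniform function $\varphi:\Sigma_v\to\{0,1\}$. *Open* the pairs $(u,a)$ with $\varphi(\pi_e(a))=1$ and the pairs $(v,a)$ with $\varphi(a)=0$. Each pair $(w,a)$ is open with probability $p_w$.

► **Lemma 10.** *Suppose that $\mathrm{val}(G)\le1-\varepsilon$. Put $\delta=\varepsilon/24$, $c=\delta/100$, $\gamma=c\delta/2$ and $\psi(y)=y+cy^2$. Let each pair $(w,a)$ be alive with probability $q_{w,a}$, independently of the other pairs and of the experiment. If $q$ is the probability that some pair is open and alive, then*
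$$\sum_{w,a}p_w\psi(q_{w,a})\ge\psi(q)+\gamma\psi(q)^2.$$

**Proof.** Let $X$ count the pairs that are open and alive, and let
$$\eta=\mathbb E[\max(X-1,0)]=\sum_{w,a}p_wq_{w,a}-q.$$
Let $t_w=\max_aq_{w,a}$, attained at the label $\sigma(w)$. Define
$$r_w=\min\Bigl\{1,\sum_aq_{w,a}-t_w\Bigr\},\qquad\tau=\sum_wp_wt_w,\qquad s=\sum_wp_w(t_w-\tau)^2.$$

We first bound the contribution of labels other than $\sigma(w)$. Sort the labels of $w$ by decreasing $q_{w,a}$, and separate the odd positions from the even ones. The probabilities in each class sum to at least $r_w/2$. So each class contains an alive pair with probability at least $1-e^{-r_w/2}\ge r_w/3$.

Given an edge $e$ at $w$, any two pairs at $w$ are both open with probability at least $1/4$. Thus two of them are open and alive with probability at least $r_w^2/36$. The two endpoints contribute separately to $\max(X-1,0)$, and hence $\eta\ge\sum_wp_wr_w^2/18$. The union bound and Cauchy–Schwarz give
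$$q\le\tau+2\sum_wp_wr_w\le\tau+9\sqrt\eta.\tag{1}$$

Next we use the gap. If $\sigma$ violates $e=(u,v)$, then, given $e$, both $(u,\sigma(u))$ and $(v,\sigma(v))$ are open and alive with probability $t_ut_v/4$. For $\tau>0$, Chebyshev's inequality shows that at most a fraction $8s/\tau^2$ of the edges have an endpoint with $t_w<\tau/2$. Therefore $\eta\ge(\varepsilon-8s/\tau^2)\tau^2/16$, that is,
$$s\ge3\delta\tau^2-2\eta.\tag{2}$$
This also holds if $\tau=0$.

Let $\nu=\sum_{w,a}p_wq_{w,a}^2$. By (2), $\nu\ge\tau^2+s\ge(1+3\delta)\tau^2-2\eta$. By (1), $q^2\le(1+\delta)(\tau^2+81\eta/\delta)$. Hence
$$(1+\delta)q^2\le(1+3\delta)(\tau^2+81\eta/\delta)\le\nu+100\eta/\delta=\nu+\eta/c.$$
The left side of the claimed inequality equals $q+\eta+c\nu$, which is therefore at least $\psi(q)+c\delta q^2$. Finally, $\psi(q)^2\le2q^2$. ◀

### 4.2 Proof of Lemma 4

The nodes of $\mathcal T$ are the sequences of at most $H$ pairs $(w,a)$, ordered by extension. The weight of a node is the product of the corresponding values $p_w$. So the root has weight 1, and every path from it has weight at most 2.

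Each internal node runs the experiment independently to open some of its children. Let $L$ be the set of leaves reached from the root through open nodes. The sets $L_1,\dots,L_M$ are independent samples of $L$.

If $\sigma$ satisfies every edge, let $R^*$ consist of the sequences of pairs $(w,\sigma(w))$. It has at most $k^H$ leaves, and each of its levels has weight 1. Each of its internal nodes has exactly one open child in $R^*$. This proves (i).

For (ii), fix a rooted subtree $R$ and let $q(R)=\Pr(R\cap L\ne\emptyset)$. We claim that
$$q(R)\le\frac{2p(R)}{\gamma H^2}.\tag{3}$$
The calculation resembles the resistance bound for percolation on trees [14]. Assume that $q(R)>0$. For $x\in R$, let $q_x$ be the probability that $x$ reaches depth $H$ through open descendants in $R$. Summing over the nodes $x\in R$ of depth $h$, define
$$W_h=\sum_xp(x),\qquad\Phi_h=\sum_xp(x)\psi(q_x).$$
Different children use independent randomness. So Lemma 10 applies at every node of $R$ above depth $H$, with children outside $R$ never alive. With Cauchy–Schwarz, it gives $\Phi_{h+1}\ge\Phi_h+\gamma\Phi_h^2/W_h$. Since $\gamma\Phi_h\le W_h$,
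$$\frac1{\Phi_h}-\frac1{\Phi_{h+1}}\ge\frac\gamma{W_h+\gamma\Phi_h}\ge\frac\gamma{2W_h}.$$
Summing over $h<H$ proves (3), because
$$\frac1{q(R)}\ge\frac1{\Phi_0}\ge\frac\gamma2\sum_{h<H}\frac1{W_h}\ge\frac{\gamma H^2}{2p(R)}.$$

It remains to pass to the samples. The statement is trivial if $p(R)>H^2$. Otherwise, $R$ has at most $K=H^2k^H$ nodes, so there are at most $|\mathcal T|^K$ choices for $R$.

By Hoeffding's inequality, the fraction of samples that meet $R$ exceeds $q(R)+1/H^2$ with probability at most $e^{-2M/H^4}\le|\mathcal T|^{-2K}$. The probability that this happens for some $R$ is at most $|\mathcal T|^{-K}\le1/9$. As $p(R)\ge1$, we may take $C=1+2/\gamma$. ◀

### 4.3 Proof of Lemma 5

We use two known results.

- For any language in NP, an input of length at most $N$ can be mapped in time $N^{O(1)}$ to a Label Cover instance whose value is 1 for members and at most $1/\log^3N$ otherwise [15, 5].
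- For a set $\Sigma$, one can list, in time polynomial in $2^\ell$ and $|\Sigma|$, functions $\Sigma\to\{0,1\}$ such that every assignment to at most $\ell$ elements extends to a listed function [16].

Apply the first result to the statement $\mathrm{val}(G)=1$. This gives an instance $G'$ whose value is either 1 or less than $2/\ell^2$. Replace each vertex $w$ by $\deg(w)$ copies, and each edge by all edges between the copies of its ends. Let $\kappa$ be the new number of vertices, so that each side has $\kappa/2$.

Draw a new edge by choosing a uniform edge of $G'$ and uniform copies of its ends. Each endpoint is then uniform on its side. Any labelling satisfies this edge with probability at most $\mathrm{val}(G')$, as we see by keeping one random copy of each vertex.

Following [13], let $U$ consist of the pairs $(e,\varphi)$, where $e=(u,v)$ is a new edge and $\varphi$ is a listed function on $\Sigma_v$. For each pair $(w,a)$, the set $S_{w,a}$ contains the elements $(e,\varphi)$ that open $(w,a)$. A satisfying labelling gives a cover with $\kappa$ sets, which proves (i).

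Suppose that $B$ and $\mathcal F$ cover $U$ as in (ii), but $\ell|B|+|\mathcal F|<\kappa\ell/8$. Let $A_w=\{a:S_{w,a}\in\mathcal F\}$. Call $w$ *bad* if $|A_w|>\ell/2$, or if $w$ is an end of $e$ for some $(e,\varphi)\in B$. There are at most $2|\mathcal F|/\ell+2|B|<\kappa/4$ bad vertices. So a random edge has no bad end with probability at least $1/2$.

For such an edge $e=(u,v)$, no set belonging to $u$ or $v$ meets $B$. Hence $\pi_e(A_u)$ meets $A_v$. Otherwise, a listed function equal to 0 on the former and 1 on the latter would give an uncovered element. Choosing a uniform label from each nonempty $A_w$ now shows that $\mathrm{val}(G')\ge\frac12(2/\ell)^2$, a contradiction. ◀

### 4.4 Proof of Lemma 6

We follow the scheme of [8], and include a proof because we need bounds that are uniform in $b$.

We use PCPs of proximity [3] in the following form. For fixed $\delta>0$, a circuit can be turned in polynomial time into a nonadaptive verifier that uses logarithmically many coins and reads $O(1)$ bits of an input and a proof. A satisfying input has a proof that is always accepted. If some proof is accepted with probability above $1/2$, then the input is within relative distance $\delta$ of a satisfying input.

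Let $t=\lceil m/b\rceil$. After padding, split the variables into blocks $x_1,\dots,x_b\in\mathbb F_2^t$, and split the equations into $b$ blocks of size $t$. Write the $h$-th block of equations as $\sum_{i,j}Q_{hij}(x_i,x_j)=0$, where $Q_{hij}$ is a vector of $t$ polynomials of degree at most 2.

Take a field $\mathbb F$ of characteristic 2 with $6b^3\le|\mathbb F|<12b^3$, and distinct points $\xi_{hij}\in\mathbb F$. Interpolating the coefficients gives $Q(\xi;\cdot,\cdot)$, of degree less than $b^3$ in $\xi$, which equals $Q_{hij}$ at $\xi_{hij}$.

Consider triples $(A,A',A'')$ of univariate polynomials over $\mathbb F$ with degrees less than $b^3$, $b^3$ and $3b^3$. Call a triple *legal* if there are bits $z_1,\dots,z_b$ such that, for all $h,i,j$,
$$A(\xi_{hij})=z_i,\qquad A'(\xi_{hij})=z_j,\qquad\sum_{i',j'}A''(\xi_{hi'j'})=0.$$
Stack $t$ legal triples into vectors $\mathbf A,\mathbf A',\mathbf A''$, and consider the condition
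$$\mathbf A''(\xi)=Q(\xi;\mathbf A(\xi),\mathbf A'(\xi)).\tag{4}$$
By interpolation, a solution of the system gives legal triples that satisfy (4) for every $\xi$. Conversely, if legal triples satisfy (4) on at least half of $\mathbb F$, then the degree bounds make it an identity. Their bits then solve the system.

Fix an efficiently constructible binary linear code Enc of constant relative distance $\delta_0$ and length $b^{O(1)}$, long enough to encode a triple. For each $\xi$, consider a circuit of size $b^{O(1)}$ that accepts exactly the pairs $(\mathrm{Enc}(P),\mathrm{Enc}(P(\xi)))$ with $P$ legal, padding the second message. Take its verifier with $\delta=\delta_0/5$, using equally many coins for all $\xi$.

We run $t$ copies of these verifiers in parallel, with the following variables.

- There is one variable in $\{0,1\}^t$ for each position of the first codeword. These variables are shared by all $\xi$.
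- There is one variable in $\{0,1\}^t$ for each position of each proof.
- For each $\xi$, there is a variable $y_\xi\in(\mathbb F^3)^t$, restricted to values that satisfy (4) at $\xi$.

A *test* fixes $\xi$ and the coins. It requires acceptance in all $t$ coordinates, with the second codeword computed from $y_\xi$. There are $b^{O(1)}$ tests, each reading $O(1)$ variables with $b^{O(t)}$ possible values. If the system is solvable, all tests can be passed.

Suppose that more than half of the tests for some $\xi$ pass. In each coordinate, both halves of the input are then within distance $2\delta_0/5$ of the halves of an accepted pair. By unique decoding, the first half determines a legal triple that does not depend on $\xi$, and $y_\xi$ holds its value at $\xi$. So these triples satisfy (4) at $\xi$. For an unsolvable system, this happens for fewer than half of the points, and at least a quarter of the tests fail.

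Finally, put the tests on the left, labelled by their passing assignments, and join each test to the variables it reads. (If some test cannot pass, output a fixed unsatisfiable instance.) Every failed test has a violated edge, so this Label Cover instance has a constant gap. ◀

## 5 Concluding remarks

Two gaps remain. For SCaRS with spread between $\omega(\log n)$ and $\log^{1+o(1)}n$, Theorem 1(a) excludes a logarithmic factor under PIH, but our bounds do not determine the order of the best factor. Also, the algorithm of Theorem 3 is polynomial only for bounded spread. The methods of [9, 2] may lead to a polynomial-time $O(\log n\log\Delta)$-approximation, although they would have to handle exponentially many possible rentals.
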